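# Learning k-CNF Formulas From Noisy Examples by Overestimating the Noise

Claude

*Autonomous unpublished manuscript*

**Keywords:** Concept learning, probably approximately correct learning, classification noise, unknown noise rate, one-sided error

**Abstract.** How accurately must a learner know the rate of noise in its data? Angluin and Laird proved that $k$-CNF formulas can be learned in polynomial time when labels are reversed at random at an unknown rate below one half. Their proof estimates this rate closely, and the later textbook proof searches for it. We give a short proof that does neither. The learner adopts the largest rate that the sample does not contradict and keeps the clauses compatible with it. This rate may be far from the truth, but only when negative instances are so rare that the mistake is harmless. The proof consists of one concentration bound and three short deterministic steps. The procedure needs fewer examples than the original, and with high probability its output accepts no negative instance.

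## 1. Introduction

With reliable data, a $k$-CNF formula is easy to learn: list the clauses, and strike out each one that a positive example falsifies (Valiant, 1984). With noisy labels, correct clauses collect apparent counterexamples too. The learner must decide how many to forgive, and the answer depends on a noise rate that it has not been told.

Angluin and Laird (1988, Theorem 5) showed that the problem can nevertheless be solved in polynomial time. The contribution of this paper is a simpler proof of that result. We replace their procedure $V'$ by a simpler procedure $W$ that has the same inputs, uses the same oracle, outputs a formula of the same class, and meets the same guarantee with a smaller sample. The entire argument is in Section 2. Its only outside ingredient is Hoeffding's inequality, which is proved in the Appendix. The rest of this section fixes the model, illustrates it, and reviews earlier proofs.

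### 1.1 Identification under classification noise

Let $\mathcal C$ be the set of clauses with at most $k$ literals over $x_1,\dots,x_n$, and put $M=|\mathcal C|\le(2n+1)^k$. The class $CNF(n,k)$ consists of the conjunctions of clauses from $\mathcal C$. We identify such a formula with its set of clauses, and write $a(\phi)\in\{0,1\}$ for the value of a formula or clause $\phi$ under an assignment $a$.

Three things are hidden from the learner: a target $\phi_*\in CNF(n,k)$, an arbitrary distribution $D$ on assignments, and a noise rate $\eta$. Each call to the oracle $EX_\eta(\ )$ independently draws $a$ from $D$ and returns $\langle a,y\rangle$. Given $a$, the label $y$ is $a(\phi_*)$ with probability $1-\eta$ and $1-a(\phi_*)$ otherwise.

The learner receives $n$, $k$, parameters $\epsilon,\delta\in(0,1)$, and a bound $\eta_b$ with $0\le\eta\le\eta_b<1/2$. The error of a formula $\phi$ is
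$$d(\phi,\phi_*)=\Pr_D[a(\phi)\ne a(\phi_*)].$$
The learner *pac-identifies* $\phi_*$ if its output has error less than $\epsilon$ with probability at least $1-\delta$.

### 1.2 An example: Ignoring the running time

For any class of $N$ rules containing the target $L_*$, it suffices to choose a rule $L$ that minimizes the number $F(L)$ of disagreements with
$$m\ge\frac{2}{\epsilon(1-2\eta_b)^2}\ln\frac N\delta$$
noisy examples. This contains Theorem 2 of Angluin and Laird (1988). The improvement from $\epsilon^{-2}$ to $\epsilon^{-1}$ is due to Laird (1987). We recall the standard exponential-moment argument, although it is not needed later.

Put $\gamma=1-2\eta$, and let $L$ have error $d\ge\epsilon$. The variable $(1+\gamma)^{F(L_*)-F(L)}$ is a product of $m$ independent factors, each with mean
$$1-d+d\left(\frac{1-\eta}{1+\gamma}+\eta(1+\gamma)\right)=1-\frac{d\gamma^2}{2}.$$
By Markov's inequality, $\Pr[F(L)\le F(L_*)]\le e^{-m\epsilon\gamma^2/2}\le\delta/N$. Summing over such rules $L$ proves the claim.

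This does not give an efficient learner, because minimizing disagreements is NP-hard already for conjunctions of variables (Angluin & Laird, 1988, Theorem 4).

### 1.3 Related research

When $\eta$ is known, one can correct for the noise and test each clause separately. That argument is standard, and we recall it in Section 2.1. Earlier proofs deal with an unknown $\eta$ in two ways.

Angluin and Laird (1988) *estimate* it. They select the clauses that are falsified often enough, and compute for each the proportion of positive labels among the examples falsifying it. The least proportion is one estimate of $\eta$. A second estimate covers the case in which no target clause was selected. Their analysis takes seven lemmas, four of which serve to show that the smaller estimate is close to $\eta$. We keep their counts, much of their notation, and their idea of minimizing a ratio over clauses.

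Kearns (1998) *searches* for it. His simulation of statistical queries runs the learner for every value on a fine grid of rates, and then selects among the resulting hypotheses by counting disagreements. This is the textbook route (Kearns & Vazirani, 1994, Chapter 5) and the simplest earlier proof we know; see Diochnos (2026) for a recent survey of label noise. Even when specialized to conjunctions, it has three parts: the test for a known rate, the stability of that test when the rate is slightly wrong, and a second statistical argument, like that of Section 1.2, for the final selection.

The rate used by $W$ is a minimum of upper confidence bounds on ratios. Estimators of this kind were introduced for mixture proportions by Blanchard, Lee, and Scott (2010) and applied to label noise by Blanchard et al. (2016); see also Garg et al. (2021). Those papers study when the estimate converges. The point of our proof, which we have not seen elsewhere, is that for learning conjunctions such an estimate need not be accurate at all.

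## 2. Efficient identification of k-CNF formulas

### 2.1 Motivation for the procedure W

Let $\langle a_1,y_1\rangle,\dots,\langle a_m,y_m\rangle$ be the sample. For a clause $C$, let $Z_0(C)$ count the examples that falsify $C$, and let $Z_{0+}(C)$ count those among them with label 1. The *score* of $C$ at a trial rate $t$ is
$$S(C,t)=\frac{Z_{0+}(C)-tZ_0(C)}{m}=\frac1m\sum_{j:\,a_j(C)=0}(y_j-t).$$
It measures the apparent counterexamples to $C$ beyond those that noise of rate $t$ would explain. Define
$$p_{01}(C)=\Pr_D[a(C)=0,\ a(\phi_*)=1],\qquad p_{00}(C)=\Pr_D[a(C)=0,\ a(\phi_*)=0].$$
A label has mean $1-\eta$ where the target is true and mean $\eta$ where it is false. So for fixed $t$ the expected score is
$$\mu(C,t)=(1-\eta-t)\,p_{01}(C)-(t-\eta)\,p_{00}(C).\tag{1}$$

At $t=\eta$ this equals $(1-2\eta)p_{01}(C)$. It is zero for target clauses, and for any other clause it is proportional to the error which that clause would introduce. A learner who knew $\eta$ would simply keep the clauses with scores near zero.

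If instead $t>\eta$, the last term of (1) lowers the scores and may disguise a bad clause. But every negative instance falsifies some target clause, so the target clauses together lose at least as much expected score as the bad clause does. Since they start from zero, their loss is visible. We therefore raise $t$ until some score becomes noticeably negative, and stop there.

### 2.2 Description of W

*Table 1.* The procedure $W$.

> 1. Let $\tau=\dfrac{\epsilon(1-2\eta_b)}{2M^2}$, and draw $m=\left\lceil\dfrac1{2\tau^2}\ln\dfrac{4M}\delta\right\rceil$ examples.
> 2. Let $\theta$ be the largest $t\in[0,\eta_b]$ such that $S(C,t)\ge-\tau$ for every $C\in\mathcal C$.
> 3. Output the conjunction $\phi$ of all $C\in\mathcal C$ with $S(C,\theta)\le\tau$.

Step 2 requires no search: $\theta$ is the least of $\eta_b$ and the ratios $(Z_{0+}(C)+\tau m)/Z_0(C)$ with $Z_0(C)>0$. Thus $W$ makes one pass through the sample with two counters per clause. Its running time is polynomial in $M$, $1/\epsilon$, $\log(1/\delta)$, and $1/(1-2\eta_b)$.

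### 2.3 Correctness of W

**Theorem 1** For every $\phi_*\in CNF(n,k)$, every distribution $D$, and every $\eta\le\eta_b<1/2$, the procedure $W$ *pac*-identifies $\phi_*$. In fact, with probability at least $1-\delta$, its output $\phi$ contains every clause of $\phi_*$ and satisfies $d(\phi,\phi_*)<\epsilon$.

PROOF: Each of $S(C,0)$ and $-S(C,1)$ is an average of $m$ independent, identically distributed 0–1 variables. By Hoeffding's inequality, except with probability $4Me^{-2\tau^2m}\le\delta$,
$$|S(C,t)-\mu(C,t)|<\tau\qquad\text{for all }C\in\mathcal C\tag{2}$$
at both $t=0$ and $t=1$. Assume this is so. Since $S-\mu$ is affine in $t$, (2) then holds for all $t\in[0,1]$, including the data-dependent value $\theta$.

*The rate is not underestimated.* By (1), $\mu(C,\eta)\ge0$, so $S(C,\eta)>-\tau$ for every $C$. Hence $\eta\le\theta\le\eta_b$.

*Every target clause is kept.* If $B\in\phi_*$, then $p_{01}(B)=0$, so
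$$\mu(B,\theta)=-(\theta-\eta)\,p_{00}(B)\le0.\tag{3}$$
Thus $S(B,\theta)<\tau$, and $B\in\phi$.

*The other kept clauses cost little.* Every $C\in\phi$ has $|S(C,\theta)|\le\tau$ by steps 2 and 3, and hence $|\mu(C,\theta)|<2\tau$. Also $p_{00}(C)\le\sum_{B\in\phi_*}p_{00}(B)$, because an assignment that falsifies $\phi_*$ falsifies one of its clauses. So for $C\in\phi-\phi_*$, (1) and (3) give
$$
\begin{aligned}
(1-\eta-\theta)\,p_{01}(C)&=\mu(C,\theta)+(\theta-\eta)\,p_{00}(C)\\
&\le\mu(C,\theta)-\sum_{B\in\phi_*}\mu(B,\theta)\;<\;2M\tau,
\end{aligned}\tag{4}
$$
as the second line involves at most $M$ clauses, all in $\phi$. Since $1-\eta-\theta\ge1-2\eta_b$, it follows that $p_{01}(C)<\epsilon/M$.

Because $\phi$ contains $\phi_*$, it errs only where $\phi_*$ is true and a clause of $\phi-\phi_*$ is false. Therefore
$$d(\phi,\phi_*)\le\sum_{C\in\phi-\phi_*}p_{01}(C)<\epsilon.\qquad\blacksquare$$

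## 3. Doing without $\eta_b$

The proof of the main result is complete. After their theorem, Angluin and Laird remark that the input $\eta_b$ can be dispensed with, referring to Laird (1987) for details. This also follows from (4), combined with successive halving as in their Section 2.3.

**Theorem 2** There is a procedure, given no bound on $\eta<1/2$, that with probability at least $1-\delta$ halts in time polynomial in $M$, $1/\epsilon$, $\log(1/\delta)$, and $1/(1-2\eta)$ and outputs $\phi\in CNF(n,k)$ with $d(\phi,\phi_*)<\epsilon$.

PROOF: In round $r=1,2,\dots$, put $\tau=2^{-r}$ and draw $\lceil(2\tau^2)^{-1}\ln(2^r(4M+2)/\delta)\rceil$ examples. Run steps 2 and 3 of $W$ with $1/2$ in place of $\eta_b$. Let $\nu$ be the fraction of labels equal to 0, and put $b=\min\{\theta,\nu+\tau\}$. Halt and output $\phi$ if $4M^2\tau\le\epsilon(1-2b)$.

Write $\gamma=1-2\eta$ and $q=\Pr_D[a(\phi_*)=0]$, so that $\nu$ has mean $\eta+\gamma q$. Except with probability $\sum_r\delta2^{-r}=\delta$, every round satisfies both (2) and $|\nu-\eta-\gamma q|<\tau$. Assume this is so.

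The previous proof applies unchanged through (4). Now $1-\eta-\theta\ge\gamma/2$, so $d(\phi,\phi_*)<4M^2\tau/\gamma$. Since $b\ge\eta$, the halting condition ensures that the error is less than $\epsilon$.

It remains to bound the number of rounds. Summing (3) over $B\in\phi_*$ gives $(\theta-\eta)q\le2M\tau$. If $q\ge1/4$, then $\theta\le\eta+8M\tau$. Otherwise $\nu+\tau\le\eta+\gamma/4+2\tau$. In either case $1-2b\ge\gamma/2-16M\tau$, so the halting condition holds once $\tau\le\epsilon\gamma/(40M^2)$. ■

## 4. Remarks

Both earlier proofs must produce a number close to $\eta$, either as an estimate or as one of many guesses. The proof of Theorem 1 does not. Indeed, if the target is always true, then (2) forces $\theta=\eta_b$ whatever $\eta$ may be. This is why we need no special treatment of rarely falsified clauses, no second estimator, and no case distinction. It is also why there is no grid of rates and no selection among hypotheses. The unknown rate adds only the observation $\theta\ge\eta$ and the inequality (4) to the argument for a known rate.

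Up to rounding, the sample sizes of $W$ and $V'$ are respectively
$$\frac{2M^4}{\epsilon^2(1-2\eta_b)^2}\ln\frac{4M}\delta\qquad\text{and}\qquad\frac{2^{10}M^4}{\epsilon^3(1-2\eta_b)^2}\ln\frac{6M}\delta,$$
so $W$ saves a factor of more than $512/\epsilon$. We do not claim the best known sample size: searching over rates gives a better dependence on $M$. It would be interesting to match that dependence with a rule as simple as $W$.

Finally, the proof uses nothing about clauses except that they can be listed and evaluated. Theorem 1 therefore holds for conjunctions over any such family of $M$ Boolean functions. By complementation it also holds for disjunctions, and in particular for $k$-DNF formulas.

## Appendix: The tail bound

**Lemma 1** (Hoeffding, 1963) Let $\bar X$ be the average of $m$ independent 0–1 variables, each with mean $p$. For every $\tau>0$,
$$\Pr[\,|\bar X-p|\ge\tau\,]\le2e^{-2\tau^2m}.$$

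PROOF: For one such variable $X$, let
$$\psi(\lambda)=\ln\mathrm E\,e^{\lambda(X-p)}=\ln(1-p+pe^\lambda)-\lambda p.$$
Then $\psi(0)=\psi'(0)=0$, and $\psi''(\lambda)=u(1-u)\le1/4$, where $u=pe^\lambda/(1-p+pe^\lambda)$. Hence $\psi(\lambda)\le\lambda^2/8$ for all real $\lambda$. Markov's inequality, applied to $e^{\lambda m(\bar X-p)}$ with $\lambda=\pm4\tau$, bounds each tail by $e^{m(2\tau^2-4\tau^2)}=e^{-2\tau^2m}$. ■
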